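# Worst-case limits of on-line update rules for Bayesian networks with missing values

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the parameters of a discrete Bayesian network can be estimated on-line from incomplete data with a worst-case guarantee. We fix a structure and a set of variables, each of which may be observed or missing in any data case. The learner commits to one network of that structure before each case, and its regret is the log-likelihood it loses against the best fixed parameters. If the families linked by these variables are nested, a version of the on-line EM($\eta$) rule of Bauer, Koller, and Singer has regret $O(\sqrt T)$ on every sequence of $T$ cases, and a Bayesian rule has regret $O(\log T)$. Otherwise, every deterministic rule has regret $\Omega(T)$ on some sequence, and every randomized rule has expected regret $\Omega(\sqrt T)$ on some sequence. Larger hypotheses help only slowly. Against a two-class naive Bayes model with $n$ binary features and a hidden class, a deterministic learner using arbitrary networks with $s\le 2^{n/4}$ table entries has worst-case regret $\Omega(nT/(s\log s))$. This is tight up to factors and an additive term polynomial in $n$ and $\log T$.

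## 1 Introduction

A Bayesian network in use receives a stream of cases, most of them incomplete, and it is natural to let these cases correct its parameters. Bauer, Koller, and Singer [2] derived update rules for this task from the on-line learning framework of Kivinen and Warmuth [10]. Their learner maintains one network, or at most a few, and revises it after every case. They left the analysis of the on-line rules open, and asked whether the learning rate should be fixed or adaptive.

The characteristic guarantee of the framework of [10] is a *regret bound*: on every sequence, the learner does almost as well as the best hypothesis chosen in hindsight. In this paper, we find exactly the structures for which such a bound is possible when values may be missing.

Earlier work does not settle this question. The convergence theory of on-line EM [3] concerns stationary points under a fixed source, and the extension in [1] is concerned with deriving updates for hidden variable models. Regret bounds are known for mixture weights [8, 17], where the log-likelihood is concave. Bayesian mixtures have logarithmic regret [4], but with missing values they generally destroy the independencies that make a network compact (see [19], and see [18] for related obstacles to pooling networks). For one-parameter exponential families, predicting from within the model can worsen the constant in a logarithmic bound [6]. At the other extreme, deterministic learners can be forced into linear regret by general non-convex losses [20]. Non-convexity is not the criterion here, however. A two-node network whose root may be missing has a non-concave log-likelihood, and we will see that it admits logarithmic regret.

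The criterion is a graphical condition that we call *nestedness*. In Section 2, we define it and show that it fails exactly when the network contains one of four small subgraphs. In Section 3, we show that on nested structures the EM($\eta$) rule, with a fixed learning rate and a new choice of parent weights, has regret $O(\sqrt T)$.

In Section 4, we prove that on every other structure, every deterministic learner that predicts with one network of that structure has linear worst-case regret. No distance function, learning rate schedule, or amount of computation avoids this. On a binary Markov chain in which any value may be missing, no such learner improves by more than a constant factor on ignoring the data.

Section 5 examines randomness. For three of the four subgraphs, regret stays linear when values are obscured by independent coin flips, at any rate strictly between 0 and 1, provided the complete cases can be chosen adaptively. On non-nested structures, a randomized learner can achieve regret $\sqrt T$ up to logarithmic factors, and no better. Section 6 allows larger hypotheses, such as mixtures of networks. For a naive Bayes model, it shows that the deterministic regret per case is inversely proportional to the size of the hypothesis, in the range and up to the terms stated above. We conclude in Section 7.

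## 2 The framework

### 2.1 Regret

Let $G$ be a directed acyclic graph on variables $X_1,\dots,X_n$, numbered so that parents precede children. We identify a variable with its index. Variable $i$ has $r_i\ge2$ values, including 0 and 1, and $r=\max_i r_i$. Its parent set is $\mathrm{Pa}_i$ and its *family* is $F_i=\mathrm{Pa}_i\cup\{i\}$. A parameter vector $\theta$ consists of legal conditional probability tables (CPTs) $\theta_i(x\mid \mathrm{pa})$. We write $m$ for the total number of CPT entries and $d$ for the number of free parameters.

We are also given a set $M$ of *optional* variables. A *case* $y$ assigns values to all variables outside $M$ and to any subset of $M$. Its marginal probability is $P_\theta(y)$. At trial $t$, the learner chooses $\theta^t$ and then receives $y_t$. Its regret is

$$R_T=\max_\theta\sum_{t=1}^T\ln P_\theta(y_t)-\sum_{t=1}^T\ln P_{\theta^t}(y_t).$$

A deterministic learner may choose $\theta^t$ as any function of $T$ and $y_1,\dots,y_{t-1}$. Our lower bounds therefore also cover a learner that stores all the cases and recomputes a global maximum likelihood estimate at every trial.

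### 2.2 Nested structures

Link two nodes $i,j$ if $F_i\cap F_j$ contains an optional variable. The connected components of this relation partition the nodes into *blocks*. We call $(G,M)$ **nested** if the families in each block are totally ordered by inclusion.

An *obstruction* is an induced subgraph of one of the following forms.

| Name | Edges | Required to be optional |
|---|---|---|
| chain | $A\to H\to B$ | $H$ |
| fork | $A\leftarrow H\to B$ | $H$ |
| instrument | $A\to W\to B$, $H\to W$, $H\to B$ | $H$ |
| collider | $A\to C\leftarrow B$ | $A$ and $B$ |

Exclusion of the first three is closely related to the removability of a variable in structure learning [16].

**Lemma 1:** $(G,M)$ is nested if and only if it has no obstruction.

**Proof:** Each obstruction puts two incomparable families in one block. They are $F_H,F_B$ for a chain, $F_W,F_B$ for an instrument, and $F_A,F_B$ for a fork or a collider.

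Conversely, assume there is no obstruction. For $v\in M$, let $N(v)$ consist of $v$ and its children, and take $i<j$ in $N(v)$. As there is no chain, $F_v\subseteq F_j$. If $i\ne v$, then $i\to j$, as there is no fork. Suppose $u\in\mathrm{Pa}_i\setminus F_j$. Then $u$ is not adjacent to $j$. It is not a parent of $v$, since $F_v\subseteq F_j$, and it is not a child of $v$, since there is no fork. Thus $u,i,j,v$ form an instrument, a contradiction. Hence $F_i\subseteq F_j$.

Now let $u<v$ be optional, with $N(u)\cap N(v)\neq\emptyset$. Either $u\to v$ or they have a common child, and in the latter case the absence of colliders also gives $u\to v$. Then $u\in F_v\subseteq F_j$ for every $j\in N(v)$, so $N(v)\subseteq N(u)$. Every block with more than one node is therefore a maximal set $N(v)$, whose families we have just ordered. ∎

In particular, when all variables are optional, $(G,M)$ is nested exactly when every connected component of $G$ is a complete graph.

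## 3 Update rules for nested structures

### 3.1 The basic equations

Assume that $(G,M)$ is nested, and consider a block $b$ with nodes $i_1<\dots<i_k$. Put $F_{i_0}=\emptyset$. Then $F_{i_{j-1}}\subseteq \mathrm{Pa}_{i_j}$. An optional parent of $i_j$ is an earlier node of the same block, so

$$\text{the variables in }\mathrm{Pa}_{i_j}\setminus F_{i_{j-1}}\text{ are always observed.}\tag{1}$$

Let $\kappa_0=1$, and let $\kappa_j$ be the product of the CPTs of $i_1,\dots,i_j$. It is a function of an assignment to $F_{i_j}$. We call $\kappa=\kappa_k$ the *kernel* of the block, and write $\kappa(y)$ for the sum of $\kappa(z)$ over the assignments $z$ to $F_{i_k}$ that agree with $y$. Each optional variable occurs in the families of only one block. Hence, with a superscript marking the block,

$$P_\theta(y)=\prod_b\kappa^b(y),\qquad P_\theta(z\mid y)=\frac{\kappa(z)}{\kappa(y)}\quad\text{for } z \text{ agreeing with } y.\tag{2}$$

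The next lemma is the familiar consequence of perfect recall in extensive games [12, 11].

**Lemma 2:** Any average of kernels of a block is a kernel of that block.

**Proof:** Given a random parameter vector, define the CPT of $i_j$ as $\mathrm E\kappa_j/\mathrm E\kappa_{j-1}$, choosing a row arbitrarily if its denominator vanishes. The denominator depends only on the parents of $i_j$, and it equals the sum of the numerator over the values of $i_j$. So the CPT is legal. The product of these CPTs telescopes to $\mathrm E\kappa_k$. ∎

### 3.2 The Bayesian rule

Give the CPT rows independent uniform priors. By (2), the parameters of different blocks remain independent under the posterior. By Lemma 2, the predictive distribution is then a network with structure $G$. The *Bayesian rule* predicts with this network.

The regret calculation is standard. If a row with $a$ entries is used $N\le T$ times, with counts $N_1,\dots,N_a$, then the prior expectation of $\prod_l\theta_l^{N_l}$ is

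$$\binom{N+a-1}{a-1}^{-1}\binom{N}{N_1,\dots,N_a}^{-1}\ \ge\ (T+1)^{-(a-1)}\max_\theta\prod_l\theta_l^{N_l}.$$

Multiplying over rows and summing over all completions of the data gives $R_T\le d\ln(T+1)$.

### 3.3 The EM($\eta$) rule

The Bayesian rule must remember its posterior. We now turn to a rule that remembers only the current network. For a single case $y$, the $\chi^2$ update of [2, Equation (11)] is

$$\theta_i'(x\mid\mathrm{pa})=\theta_i(x\mid\mathrm{pa})+\frac{\eta}{\hat P(\mathrm{pa})}\Big(P_\theta(x,\mathrm{pa}\mid y)-P_\theta(\mathrm{pa}\mid y)\,\theta_i(x\mid\mathrm{pa})\Big).\tag{3}$$

The on-line choice in [2] is $\hat P(\mathrm{pa})=P_\theta(\mathrm{pa})$. For $i=i_j$, we use instead the weight

$$\hat P(\mathrm{pa})=\kappa_{j-1}(\mathrm{pa})+\eta P_\theta(\mathrm{pa}\mid y).\tag{4}$$

Then

$$\frac{\theta'_i(x\mid \mathrm{pa})}{\theta_i(x\mid \mathrm{pa})}=\frac{1+\eta P_\theta(x,\mathrm{pa}\mid y)/\kappa_j(x,\mathrm{pa})}{1+\eta P_\theta(\mathrm{pa}\mid y)/\kappa_{j-1}(\mathrm{pa})},\tag{5}$$

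so the CPTs remain legal and positive. We start from uniform CPTs and assume $0<\eta\le1/(2m)$. The analysis combines the approach of [17] for mixture weights with the dilated entropy of [9].

By (2), the regret is a sum over blocks. Fix a block with $m_b$ CPT entries, and put $N=\prod_jr_{i_j}\le m_b$. The uniform kernel $\kappa^{\rm u}$ satisfies $\kappa^{\rm u}(y)\ge1/N$. Let $\hat\kappa$ maximize $\sum_t\ln\kappa(y_t)$. By Lemma 2, we may differentiate this objective from $\hat\kappa$ toward $\kappa^{\rm u}$, which gives $\sum_t\kappa^{\rm u}(y_t)/\hat\kappa(y_t)\le T$.

Let $\theta^*$ be parameters with kernel $\kappa^*=(1-\eta N)\hat\kappa+\eta N\kappa^{\rm u}$, and put $u_t=\kappa^*(y_t)$. Since $\eta N\le 1/2$,

$$u_t>\eta,\qquad\sum_t\frac1{u_t}\le2NT,\qquad\sum_t\ln\frac{\hat\kappa(y_t)}{u_t}\le2\eta NT.\tag{6}$$

We measure progress by

$$\Psi(\theta)=\sum_{j=1}^k\sum_{\mathrm{pa}}\kappa^*_{j-1}(\mathrm{pa})\;d_{KL}\big(\theta^*_{i_j}(\cdot\mid\mathrm{pa})\,\big\|\,\theta_{i_j}(\cdot\mid\mathrm{pa})\big).$$

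This quantity is nonnegative and is initially at most $m_b$. At trial $t$, let $\kappa_j$ refer to $\theta^t$, let $w_t=\kappa(y_t)$, and define

$$S_j=\sum_{z}\kappa_j^*(z)\ln\Big(1+\frac{\eta P_{\theta^t}(z\mid y_t)}{\kappa_j(z)}\Big),$$

where $z$ ranges over assignments to $F_{i_j}$. For node $i_j$, the numerator in (5) contributes $S_j$ to the decrease of $\Psi$. The denominator contributes $-S_{j-1}$, by (1) and because assignments that disagree with $y_t$ contribute zero. The sum telescopes, and (2) gives

$$\Psi(\theta^t)-\Psi(\theta^{t+1})=S_k-S_0=u_t\ln(1+\eta/w_t)-\ln(1+\eta).$$

For $u>\eta$, the function $u\ln(1+\eta/w)-\eta\ln(u/w)$ of $w>0$ is minimized at $w=u-\eta$. Its value there is $(u-\eta)\ln\frac u{u-\eta}\ge\eta-\eta^2/u$. Therefore

$$\Psi(\theta^t)-\Psi(\theta^{t+1})\ge\eta\ln(u_t/w_t)-\eta^2/u_t.$$

Summing over $t$ and using (6), the regret of the block is at most $m_b/\eta+4\eta NT$. Summing over blocks, we have proved the following.

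**Theorem 1:** Let $(G,M)$ be nested. On every sequence of cases, the Bayesian rule has $R_T\le d\ln(T+1)$. The rule (3)–(4), started from uniform CPTs with $0<\eta\le1/(2m)$, has

$$R_T\le m/\eta+4\eta mT.$$

For $T\ge m^2$, the fixed rate $\eta=1/(2\sqrt T)$ gives $R_T\le4m\sqrt T$.

## 4 Lower bounds for all other structures

### 4.1 Geometric means

For a finitely supported distribution $\mu$ on parameter vectors, let

$$g(y)=\exp \mathrm E_{\phi\sim\mu}\ln P_\phi(y).$$

We say that $(G,M)$ has *gap* $\delta$ if, for some $\mu$, every $\theta$ admits a case $y$ with $g(y)>0$ and $P_\theta(y)\le e^{-\delta}g(y)$.

Presenting such a case at every trial forces $R_T\ge\delta T$, because the best parameters in hindsight do at least as well as the $\mu$-average. For a deterministic learner, this sequence can be written down in advance. To establish gap $\delta$, it suffices to rule out any $\theta$ satisfying

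$$P_\theta(y)\ge(1-\delta)g(y)\quad\text{for all cases }y.\tag{7}$$

**Lemma 3:** If an induced subgraph $G'$, with its optional variables, has gap $\delta$, then so does $(G,M)$. Gaps add over disjoint unions.

**Proof:** Extend each case for $G'$ by observing the value 0 at all other nodes. A network on $G'$ extends to one on $G$ with the same probabilities on these cases: make the other nodes identically 0. Conversely, given a network on $G$, fix all parents outside $G'$ at 0 and drop the factors of the outside nodes. The dropped factors are at most 1, so the resulting network on $G'$ gives each case at least the probability of its extension. This proves the first claim. For the second, take the product of the distributions $\mu$ and choose a case in each component separately. ∎

It remains to treat the obstructions. Each time, $\mu$ is uniform on two networks $P_+$ and $P_-$. A star denotes a missing value.

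### 4.2 Chains, forks, and instruments

**Lemma 4:** A chain, a fork, and an instrument each have gap $\delta=1/(20\sqrt r)$.

**Proof:** We begin with the chain and the fork, both of which express that $A$ and $B$ are independent given $H$. Let $H$ have probabilities $w_0=1/2$ and $w_h=1/(2(r_H-1))$ for $h\ne0$. Choose $\alpha$ with $\alpha(1-\alpha)=1/6$. Under $P_+$, the variables $A,B$ lie in $\{0,1\}$ and are independent given $H$. Each is 0 with probability $\alpha$ if $H=0$, and with probability $1-\alpha$ otherwise. To obtain $P_-$, exchange $\alpha$ and $1-\alpha$. For $a,b\in\{0,1\}$,

$$g(a,h,b)=w_h/6,\qquad g(a,*,a)=1/3.$$

Suppose (7) holds, and put $Q(a,h,b)=P_\theta(a,h,b)$. Conditional independence gives

$$Q(0,h,1)Q(1,h,0)=Q(0,h,0)Q(1,h,1).\tag{8}$$

Write $Q(0,h,0)=(1-\delta)(w_h+e_h)/6$. By (7), $e_h\ge0$ and $\sum_he_h\ge1$. Also $Q(1,h,1)\ge(1-\delta)w_h/6$, so (8) implies

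$$Q(0,h,1)+Q(1,h,0)\ge\frac{1-\delta}3\sqrt{w_h^2+w_he_h}.$$

The function $e\mapsto\sqrt{w_h^2+w_he}-w_h$ is increasing and concave, and vanishes at 0. Since $1/(2r)\le w_h\le1/2$, its value at 1 is at least $\sqrt{w_h}/2\ge1/(3\sqrt r)$. Its value at $e_h$ is therefore at least $\min(e_h,1)/(3\sqrt r)$, and $\sum_h\min(e_h,1)\ge1$. The entries with $a=b$ have total at least $2(1-\delta)/3$. Adding everything,

$$\sum_{a,b\in\{0,1\}}\sum_hQ(a,h,b)\ge(1-\delta)\Big(1+\frac1{9\sqrt r}\Big)>1+\delta.\tag{9}$$

This is impossible for a probability distribution.

For the instrument, we build two networks from $P_\pm$. Let $A$ be uniform on $\{0,1\}$, and let $H$ have law $w$. Given $A=a$ and $H=h$, let $W=0$ with probability $P_\pm(a\mid h)$, and let $W=1$ otherwise. If $W=0$, draw $B$ from its law under $P_\pm$ given $h$. Otherwise let $B=0$.

These networks give probability $P_\pm(a,h,b)/2$ to the case $(a,h,b)$ with $W=0$. Both give probability $1/4$ to each of the two cases with $A\in\{0,1\}$, $W=1$, $B=0$, and $H$ missing. Under (7), the array $Q(a,h,b)=2P_\theta(a,h,b,W=0)$ thus has total at most $1+\delta$. It also satisfies (8) and the same lower bounds as before, so (9) is again a contradiction. ∎

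### 4.3 Colliders

The collider needs a different argument. Its child can agree more often with two independent parents if they are biased the same way. Either direction of bias will do, but the learner has to choose one.

**Lemma 5:** A collider has gap $\delta=1/500$.

**Proof:** Under $P_+$, let $A$ and $B$ independently equal 0 with probability $4/7$, and 1 otherwise. If they agree, let $C$ equal their common value. If not, let $C$ equal 0 with probability $5/24$, and 1 otherwise. To obtain $P_-$, exchange 0 and 1 in all three variables. Writing cases in the order $(A,B,C)$, we have for $a,c\in\{0,1\}$

$$g(c,*,c)=g(*,c,c)=\frac{37}{98},\qquad g(c,c,c)=\frac{12}{49},\qquad g(a,1-a,c)=\frac{\sqrt{95}}{98}.$$

Suppose (7) holds, and put $a_c=P_\theta(A=c)$ and $b_c=P_\theta(B=c)$ for $c\in\{0,1\}$. The complete cases show that each of these four numbers is at least $(1-\delta)(12+\sqrt{95})/49>0.4429$. Hence $|a_0-a_1|$ and $|b_0-b_1|$ are less than $0.1142$.

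An assignment agrees with at most two of the four cases $(c,*,c)$, $(*,c,c)$, and with two only if $A=B\in\{0,1\}$. The sum of their probabilities is therefore at most

$$1+a_0b_0+a_1b_1\le\frac32+\frac{(a_0-a_1)(b_0-b_1)}2<1.5066.$$

By (7), the same sum is at least $(1-\delta)\,74/49>1.5071$, a contradiction. ∎

Since $r\ge2$, both gaps are at least $1/(400\sqrt r)$. Lemmas 1 and 3 now give the converse to Theorem 1.

**Theorem 2:** Suppose $(G,M)$ is not nested. For every deterministic learner and every $T$, some sequence of cases gives

$$R_T\ge\frac{T}{400\sqrt r}.$$

If there are $k$ disjoint obstructions with no edges between them, the bound is multiplied by $k$.

For example, a binary Markov chain with $n\ge3$ nodes, all optional, contains $\lfloor(n+1)/4\rfloor$ such obstructions. Every deterministic rule thus has worst-case regret $\Omega(nT)$. The uniform network, never updated, has regret at most $nT\ln2$.

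## 5 The role of randomness

### 5.1 Values obscured at random

So far, the adversary has decided which values are missing. In the experiments of [2], the observable variables are instead obscured at random, without regard to their values. Accordingly, suppose that variable $i$ is obscured independently with probability $p_i\in[0,1)$, and let $M=\{i:p_i>0\}$. The environment chooses a complete assignment $x$, knowing the earlier trials. Only then is the set $O$ of observed variables drawn. The expected log-likelihood is

$$\ell_x(\theta)=\mathrm E_O\ln P_\theta(x_O).$$

**Lemma 6:** If $(G,M)$ contains a chain, a fork, or an instrument, then there are a distribution $D$ on complete assignments and strictly positive parameters $\theta_0,\theta_1$ such that $L=\sum_xD(x)\ell_x$ is stationary at $\theta_0$ and $L(\theta_1)>L(\theta_0)$.

**Proof:** Let $P_0=P_{\theta_0}$ make all variables independent, with strictly positive marginals $\nu_i$ satisfying $\nu_i(1)=q$. We choose $q$ below. Put $D=(1+\psi)P_0$, where for a chain or a fork

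$$\psi(x)=\frac{(\mathbf 1[x_A=1]-q)(\mathbf 1[x_B=1]-q)}{q(1-q)}.$$

For an instrument, multiply this expression by $\mathbf 1[x_W=1]$. Since $\psi\ge-1$ and $\mathrm E_0\psi=0$, $D$ is a distribution.

Let $\Delta$ be a direction that preserves the row sums. The derivative of $\ln P_\theta(x)$ at $\theta_0$ along $\Delta$ is

$$f(x)=\sum_if_i(x),\qquad f_i(x)=\Delta_i(x_i\mid x_{\mathrm{Pa}_i})/\nu_i(x_i).$$

The derivative of $\ell_x$ is $\bar f(x)=\mathrm E_O\,\mathrm E_0[f\mid x_O]$. Because $P_0$ is a product distribution, each $\bar f_i$ depends only on $F_i$ and has mean zero in $x_i$. The derivative of $L$ is thus $\sum_i\mathrm E_0[\bar f_i\psi]$.

If $A$ or $B$ lies outside $F_i$, averaging over that variable makes the $i$th term zero. Otherwise, since $A$ and $B$ are not adjacent, $i$ is a child of both. In particular $i\ne W$, so $\psi$ does not depend on $x_i$, and averaging over $x_i$ gives zero. Hence $\theta_0$ is stationary.

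To define $P_1=P_{\theta_1}$, let $\nu_i'$ be the equal mixture of $\nu_i$ and the point mass at 1.

- For a chain or a fork, change $P_0$ so that, given $H=1$, the variables $A,B$ are independent with laws $\nu_A',\nu_B'$. Put $\mathcal E=\{H=1\}$ and $\rho=q$.
- For an instrument, draw $W$ from $\nu'_W$ when $H=A=1$, and draw $B$ from $\nu_B'$ when $H=W=1$. Put $\mathcal E=\{H=A=1\}\cup\{H=W=1\}$ and $\rho=q^2$.

In each case, $P_1$ is a positive network with structure $G$. It equals $P_0$ outside $\mathcal E$ and is at least $P_0/4$ on $\mathcal E$. Jensen's inequality gives

$$\ln\frac{P_1(x_O)}{P_0(x_O)}\ge-P_0(\mathcal E\mid x_O)\ln4.$$

The right side does not depend on $x_B$. Its average under $D$ therefore equals its average under $P_0$, which is at least $-2\rho\ln4$.

Let $\pi>0$ be the probability that $H$ is obscured and the rest of the obstruction is observed. With probability $\pi\rho$ under $D$, this happens and those observed values are all 1. The likelihood ratio is then at least $1/(4q)$. Thus

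$$L(\theta_1)-L(\theta_0)\ge\rho\Big(\pi\ln\frac1{4q}-2\ln4\Big),$$

which is positive for small $q$. ∎

We claim that for some $\varepsilon\in(0,1)$, every $\theta$ admits an $x$ with

$$\ell_x(\theta)<(1-\varepsilon)\ell_x(\theta_0)+\varepsilon\ell_x(\theta_1)-\varepsilon^2.\tag{10}$$

Suppose not. Then for arbitrarily small $\varepsilon$, some $\theta=\theta_0+\Delta$ violates (10) for all $x$. In particular, $\ell_x(\theta)-\ell_x(\theta_0)\ge-O(\varepsilon)$ for all $x$. Average this inequality under $P_0$. Relative entropies are nonnegative, and with probability $\pi_0=\prod_i(1-p_i)>0$ nothing is obscured. It follows that $d_{KL}(P_0\|P_\theta)=O(\varepsilon)$. By Pinsker's inequality and the positivity of $P_0$, we get $\|\Delta\|=O(\sqrt\varepsilon)$.

A Taylor expansion now gives $\bar f(x)\ge-O(\varepsilon)$ for all $x$, in the notation of Lemma 6. Since $\mathrm E_0\bar f=0$, in fact $|\bar f(x)|=O(\varepsilon)$. Moreover,

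$$\mathrm E_0[f\bar f]=\mathrm E_O\,\mathrm E_0\big[\mathrm E_0[f\mid x_O]^2\big]\ge\pi_0\,\mathrm E_0f^2.$$

By the Cauchy–Schwarz inequality, $\mathrm E_0f^2=O(\varepsilon^2)$. The $f_i$ are orthogonal, so $\|\Delta\|=O(\varepsilon)$. Stationarity then gives $L(\theta)-L(\theta_0)=O(\varepsilon^2)$. But averaging the negation of (10) under $D$ gives

$$L(\theta)-L(\theta_0)\ge\varepsilon\big(L(\theta_1)-L(\theta_0)\big)-\varepsilon^2,$$

a contradiction for small $\varepsilon$. This proves the claim. Choosing $x$ according to (10) at each trial yields the following.

**Theorem 3:** Let variable $i$ be obscured independently with probability $p_i<1$, and suppose $(G,M)$ contains a chain, a fork, or an instrument. There is a $c>0$, depending on the network and the $p_i$, such that every deterministic learner has expected regret at least $cT$ against some adaptive choice of complete assignments.

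### 5.2 Randomized learners

A learner that draws $\theta^t$ at random can hide its choice from the adversary. To see how much this helps, let $T\ge2$, $J=2rnT$, and $\Lambda=n\ln J$. Let $\Theta_J$ be the set of parameter vectors whose entries are positive multiples of $1/J$. It has at most $J^m$ members, and they give every case a log-probability in $[-\Lambda,0]$.

Every $\theta$ has a counterpart in $\Theta_J$ that is entrywise at least $(1-r/J)\theta$. To find it, replace each entry $p$ by $(\lfloor(J-r)p\rfloor+1)/J$ and distribute the remaining mass. Restricting the comparison to $\Theta_J$ therefore changes the regret by at most 1. The randomized exponential weights algorithm [4] on $\Theta_J$ has expected regret at most $\Lambda\sqrt{Tm\ln J/2}+1$.

For a lower bound, we use a tie between two optima, a well-known source of slow rates [13, 15].

**Lemma 7:** If $(G,M)$ is not nested, there is a distribution on cases whose expected log-likelihood has two maximizers that give different probabilities to some case in its support.

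**Proof:** Let $\mu$ witness a gap $\delta>0$, and let $Y=\{y:g(y)>0\}$. For strictly positive weights $w$ on $Y$, put

$$h(w)=\max_\theta\sum_{y\in Y}w_y\ln\frac{P_\theta(y)}{g(y)}.$$

Averaging over $\mu$ shows that $h\ge0$. Suppose that for every $w$, all maximizers have the same vector $v(w)=(\ln (P_\theta(y)/g(y)))_{y\in Y}$. Locally in $w$, the maximizing vectors lie in a compact set. By Danskin's theorem, $h$ is then differentiable, with gradient $v(w)$.

For $\varepsilon>0$, minimize $h(w)-\varepsilon\sum_y\ln w_y$ over the open probability simplex. At the minimum, $v_y(w)-\varepsilon/w_y$ has a common value for all $y$. Multiplying by $w_y$ and summing shows that this value is $h(w)-\varepsilon|Y|$. Hence $v_y(w)\ge-\varepsilon|Y|$ for all $y\in Y$. For $\varepsilon<\delta/|Y|$, this contradicts the gap. ∎

Draw the cases independently from this distribution. No learner has a larger expected log-likelihood than either maximizer. The better maximizer in hindsight exceeds their average by half the absolute difference of their log-likelihoods. That difference is a sum of $T$ independent copies of a bounded, nonconstant variable with mean zero, so its expected absolute value is $\Omega(\sqrt T)$. We conclude:

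**Theorem 4:** Fix a non-nested $(G,M)$. There is an i.i.d. source of cases on which every learner, randomized or not, has expected regret $\Omega(\sqrt T)$. Some randomized learner has expected regret $O(\sqrt T\log^{3/2}T)$ on every fixed sequence.

## 6 Larger hypotheses

A deterministic learner might instead predict with a mixture of networks, or add edges and hidden variables to its model. We now allow all of these, while still measuring regret against the original structure. The *size* of a network is its number of CPT entries. A mixture of $K$ networks with structure $G$ is a network of size $K(m+1)$.

### 6.1 A lower bound for naive Bayes

Let $G$ have a binary class $H$ with $n$ binary children. In every case we present, the children are observed and $H$ is missing. Let $\mathcal Q_s$ be the set of distributions on $\{0,1\}^n$ that are marginals of networks of size at most $s$, with any structure and any hidden variables. Assume that $n$ is large and $4n+2\le s\le2^{n/4}$.

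We use two published results. The first is Warren's bound, in the form given in [5]: $N\ge s$ real polynomials of degree at most $k$ in $s$ variables have at most $(8ekN/s)^s$ sign patterns. The second is the $\varepsilon$-net theorem [7]: for a system of subsets of a finite set with VC dimension $v\ge1$, some $O(v)$ points meet every member that contains at least half of the set.

**Lemma 8:** There is an integer $N$, with $s\le N=O(s\log s)$, for which the following holds. For each threshold $\tau$, some set $Z$ of $N$ points meets every set $\{x:Q(x)\le\tau\}$, $Q\in\mathcal Q_s$, that contains at least half of $\{0,1\}^n$.

**Proof:** A network of size $s$ has at most $s$ nodes, $s$ edges, and $s$ values per node. So there are $s^{O(s)}$ structures. For each of them, $Q(x)-\tau$ is a polynomial of degree at most $s$ in at most $s$ parameters. If the sets in question shatter $v\ge s$ points, then $2^v\le s^{O(s)}(8ev)^s$. Hence $v=O(s\log s)$, uniformly in $\tau$. Apply the $\varepsilon$-net theorem, and add points if necessary. ∎

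Put $\delta=n/(8N)$ and $\gamma=2^{-n/2}$. For large $n$, we have $\gamma\le\delta/4$. Take $Z$ from Lemma 8, with $\tau=(1+\delta)2^{-n}$. For $z\in Z$, the distribution

$$P_z(x)=(1-\gamma)2^{-n}+\gamma\mathbf 1[x=z]$$

is a naive Bayes model, with one uniform class and one deterministic class. Let $g$ be the geometric mean of these $N$ distributions. Then $\ln(2^ng(x))\ge-2\gamma$ for every $x$. For $z\in Z$, more is true:

$$\ln(2^ng(z))\ge-2\gamma+\frac{n\ln2}{2N}\ge2\delta-2\gamma.$$

Now take any $Q\in\mathcal Q_s$. If $Q(x)\le(1-\delta)2^{-n}$ for some $x$, present that case. Otherwise, since $Q$ sums to 1, at least half of the points satisfy $Q(x)\le(1+\delta)2^{-n}$. One of them lies in $Z$, and we present it. Either way,

$$\ln g(x)-\ln Q(x)\ge\delta-2\gamma\ge\delta/2.$$

The averaging argument of Section 4.1 gives the following.

**Theorem 5:** There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$ and $4n+2\le s\le2^{n/4}$. Against the naive Bayes structure with a hidden binary class and $n$ binary features, every deterministic learner that predicts with networks of size at most $s$ has, for every $T$ and some sequence of cases,

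$$R_T\ge\frac{c\,nT}{s\ln s}.$$

The learner may change its structure at every trial.

By the calculation in Section 3.2, the unrestricted Bayesian mixture has regret $O(n\log T)$ on this model. For $T\le2^{n/4}$, a deterministic learner that matches this guarantee needs networks of size $\Omega(T/\log^2T)$. Its hypothesis must therefore grow almost in proportion to the number of cases.

### 6.2 A nearly matching upper bound

We finally show that the dependence on $s$ is essentially right. Let $(G,M)$ be arbitrary, and take $J,\Lambda,\Theta_J$ as in Section 5.2. Put $\beta=1/\Lambda\le1/2$. At trial $t$, let $\mu_t$ be the distribution on $\Theta_J$ proportional to $\prod_{u<t}P_\theta(y_u)^\beta$, and let

$$g_t(y)=\big(\mathrm E_{\mu_t}P_\theta(y)^\beta\big)^{1/\beta}.$$

The usual telescoping argument for exponential weights gives

$$\sum_t\ln g_t(y_t)\ge\max_\theta\sum_t\ln P_\theta(y_t)-\Lambda m\ln J-1.\tag{11}$$

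We approximate $g_t$ by sampling, as in the construction of sparse strategies in [14]. An additive approximation would have error of order $K^{-1/2}$. We obtain order $1/K$ because an arithmetic mean exceeds a power mean by enough to absorb most of the sampling error.

**Lemma 9:** Let $K\ge K_0=8\Lambda n\ln(r+2)$. Some uniform mixture $Q$ of $K$ networks from $\Theta_J$ satisfies $Q(y)\ge e^{-K_0/K}g_t(y)$ for all cases $y$.

**Proof:** Fix $y$ and draw $\theta$ from $\mu_t$. Put $V=P_\theta(y)/g_t(y)$, $U=(V^\beta-1)/\beta$, and $\lambda=\beta/4$. Then $\mathrm EU=0$. Also $\lambda U\le1/2$, because $V^\beta\le e$. We claim that

$$e^{-\lambda(V-1)}\le1-\lambda U.$$

If $U\ge-2$, Bernoulli's inequality gives $V=(1+\beta U)^{1/\beta}\ge(1+U/2)^2$. The left side is then at most $\exp(-\lambda U-\lambda^2U^2)\le1-\lambda U$. If $U<-2$, the left side is at most $e^\lambda\le1+2\lambda\le1-\lambda U$. Thus $\mathrm Ee^{-\lambda(V-1)}\le1$.

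Let $\delta=K_0/(2K)\le1/2$. By Markov's inequality, the average of $K$ independent copies of $V$ is at most $1-\delta$ with probability at most $e^{-\lambda K\delta}=(r+2)^{-n}$. There are at most $(r+1)^n$ cases, so some sample of $K$ networks avoids all these events. Finally, $1-\delta\ge e^{-2\delta}$. ∎

The learner predicts with the first such mixture in a fixed enumeration. With (11), this gives our last result.

**Theorem 6:** For any $(G,M)$, any $T\ge2$, and any $K\ge K_0=8n^2\ln(2rnT)\ln(r+2)$, some deterministic learner predicting with mixtures of $K$ networks of structure $G$ has, on every sequence,

$$R_T\le\frac{K_0T}{K}+mn\ln^2(2rnT)+1.$$

For the model of Theorem 5, this is $O(n^3T\log(nT)/s+n^2\log^2(nT))$ whenever $s\ge(4n+3)\lceil K_0\rceil$. For smaller $s$, the uniform network has regret at most $nT\ln 2$. Throughout the range of Theorem 5, the optimal deterministic regret is therefore $T/s$, up to factors and an additive term polynomial in $n$ and $\log T$. We make no claim that the learners in Theorems 4 and 6, or the Bayesian rule, are computationally efficient.

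## 7 Conclusion and future work

In this paper, we determined how far the worst-case guarantees of on-line learning extend to Bayesian networks with missing values. A deterministic learner that predicts with one network of the given structure can have sublinear regret if and only if the structure is nested. When it is, a version of EM($\eta$) with a fixed, horizon-dependent learning rate suffices. When it is not, neither a fixed nor an adaptive learning rate can succeed. These are worst-case statements, and they are compatible with good behavior on data generated by the network itself.

Several questions remain. Our characterization lets every optional variable be observed in some cases. Theorem 5 shows that permanently hidden variables can also force linear regret, but we do not have a characterization for them. We also leave open the rates of random obscuring at which a collider alone forces linear regret. Finally, it would be interesting to know whether logarithmic regret can be achieved on all nested structures by a rule that is as cheap as EM($\eta$).

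## References

[1] E. Amid and M. K. Warmuth. Divergence-based motivation for online EM and combining hidden variable models. arXiv:1902.04107, 2019.

[2] E. Bauer, D. Koller, and Y. Singer. Update rules for parameter estimation in Bayesian networks. In *Proc. UAI*, 1997. arXiv:1302.1519.

[3] O. Cappé and E. Moulines. On-line expectation–maximization algorithm for latent data models. *J. Royal Statistical Society B*, 71, 2009.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[6] P. Grünwald and W. Kotłowski. Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong. In *Proc. ISIT*, 2010.

[7] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete and Computational Geometry*, 2, 1987.

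[8] D. P. Helmbold, R. E. Schapire, Y. Singer, and M. K. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance*, 8, 1998.

[9] S. Hoda, A. Gilpin, J. Peña, and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 35, 2010.

[10] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1997.

[11] D. Koller, N. Megiddo, and B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*, 14, 1996.

[12] H. W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 1953.

[13] W. S. Lee, P. L. Bartlett, and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Trans. Information Theory*, 44, 1998.

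[14] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *Proc. STOC*, 1994.

[15] S. Mendelson. Lower bounds for the empirical minimization algorithm. *IEEE Trans. Information Theory*, 54, 2008.

[16] E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In *Proc. KDD Workshop on Causal Discovery*, 2021.

[17] L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *Proc. ALT*, 2017.

[18] D. M. Pennock and M. P. Wellman. Graphical representations of consensus belief. In *Proc. UAI*, 1999.

[19] D. J. Spiegelhalter and S. L. Lauritzen. Sequential updating of conditional probabilities on directed graphical structures. *Networks*, 20, 1990.

[20] A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In *Proc. ALT*, 2020.
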